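\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\D}{\mathcal D}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\HH}{\mathbb H}
\newcommand{\Vb}{\mathbf V}

\title{Robust convergence of collective multigrid for local and boundary control problems with uncertain inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multigrid with collective point smoothing is observed to solve the optimality systems of PDE-constrained optimization under uncertainty at a rate that does not degrade as the regularization parameter tends to zero, even if the control acts only on a subdomain or on the boundary. We prove this property for mass-lumped linear finite elements on convex domains in two and three dimensions. With sufficiently many smoothing steps, the W-cycle and a variable V-cycle, both of linear cost, contract uniformly in the mesh size, the number of samples and the regularization parameter. The random coefficients may be anisotropic and variable in space. The control region may be any set satisfying a measure density condition, and no mesh has to resolve it. A Neumann boundary control is also covered.

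The proof rests on an exact identity: for every control region, the collective smoother is a time discretization of a structurally damped plate equation, and inherits its energy balance.
\end{abstract}

\noindent\textbf{Keywords:} multigrid, collective smoothing, optimization under uncertainty, local control, boundary control

\noindent\textbf{MSC Classification:} 65N55, 65F10, 65K10, 49M41

\section{Introduction}
This work concerns the convergence of multigrid methods for the saddle point system
\begin{equation}\label{eq:intro}
\begin{pmatrix} M & A\\ A & -C\end{pmatrix}
\begin{pmatrix} \mathbf y\\ \mathbf p\end{pmatrix}=\mathbf b,
\qquad A=\operatorname{diag}(A_1,\dots,A_N),\qquad C=\nu^{-1}ee^\top\otimes M_U .
\end{equation}
It is the optimality system of an elliptic control problem with $N$ samples of a random coefficient, after elimination of the deterministic control. The $A_j$ are stiffness matrices, $M$ and $M_U$ are the mass matrices of the domain and of the control region, $e\in\mathbb R^N$ is determined by the quadrature weights, and $\nu>0$ is the regularization parameter.

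A collective smoother updates together all unknowns attached to a mesh node \cite{BKK,BK,BS}. Ciaramella, Nobile and Vanzan \cite{CNV} extended it to \eqref{eq:intro} and showed that a nodal update costs $O(N)$ operations. Their iteration counts are nearly independent of the mesh size $h$, of $N$ and of $\nu$, for distributed, local and boundary controls alike \cite[Tables 1--3]{CNV}. Their analysis computes the spectrum of a two-level method in one dimension, for finite differences, a distributed control and a coefficient that is constant in space.

For $N=1$ and a control on the whole domain, convergence uniformly in $\nu$ is well understood. Takacs and Zulehner \cite{TZ} proved it for collective point smoothers, other smoothers are treated in \cite{SSZ,TZ2,BLS}, and Fourier analyses are given in \cite{BKK,HL}. All these results use that $C$ is a multiple of $M$, so that \eqref{eq:intro} is equivalent to a system with matrix $A+i\nu^{-1/2}M$. This structure is lost if the control is local, if it acts on the boundary, or if it is shared by several samples. Nobile and Vanzan \cite{NV} noted that these cases pose similar difficulties; their robust preconditioners need an additional solve that couples all samples. For the related problem of limited observation, robust block preconditioners are known \cite{MNN,SZ}, and they require a solver for a fourth-order problem. Solvers for active set systems are studied, e.g., in \cite{EG,DS,LOW}. We know of no proof that multigrid with a collective point smoother converges uniformly in $\nu$ for a local or a boundary control, even for $N=1$.

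We give such a proof here. Theorem~\ref{thm:main} states that the error propagators of the W-cycle with $m$ smoothing steps, and of the V-cycle with $m_\ell$ steps on level $\ell$, satisfy
\[
\|E^W\|\le C_*\,m^{-\beta},\qquad \|E^V\|\le C_*\sum_\ell m_\ell^{-\beta},
\]
with $C_*$ and $\beta>0$ independent of $h$, $N$, $\nu$ and the quadrature weights. The bounds also apply to semismooth Newton systems whose inactive set consists of a thick part and an arbitrary part of measure $O(\nu)$. We analyze the method with lumped mass matrices on every level, whereas the experiments in \cite{CNV} use consistent ones. The same cycle solves the consistent system at a uniform rate if the outer residual is computed with the consistent matrices (Corollary~\ref{cor:consistent}).

The main new idea concerns the smoother. We do not try to diagonalize it. We show instead that the adjoint component of the error obeys a three-term recurrence, which discretizes a structurally damped plate equation \cite{CR}. The matrix $C$ enters only through nonnegative terms, so the resulting energy estimate holds for all control regions and all $\nu$. The energy has the form used by Samarskii \cite{Sam} for three-level schemes, and the binomial argument of Reusken \cite{Reu} turns it into a smoothing property. The associated norm is a discrete version of the $L^2\times H^2$ norm of \cite{MNN,SZ}. Linear elements have no order of approximation in this norm, so we compare energies on consecutive levels in place of the usual approximation property. This needs a small gain of regularity, uniform in $\nu$, which we obtain by \v{S}ne\u{\i}berg's perturbation argument \cite{Sn}, in the spirit of \cite{ABES}.

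The paper proceeds as follows. Section~\ref{sec:problem} introduces the problem and Section~\ref{sec:mg} the multigrid method. Section~\ref{sec:analysis} contains the convergence analysis. Section~\ref{sec:appl} treats box constraints and consistent mass matrices, and Section~\ref{sec:concl} lists what remains open.

\section{A linear-quadratic problem with a local or boundary control}\label{sec:problem}
Let $d\in\{2,3\}$. We consider two configurations, in which the control region has codimension $k$.
\begin{itemize}
\item[(I)] $\D\subset\mathbb R^d$ is a convex polytope, $V=H^1_0(\D)$ and $k=0$.
\item[(B)] $\D=(0,1)^d$, $\Gamma$ is the face $x_d=0$, $V=\{v\in H^1(\D):v=0\text{ on }\partial\D\setminus\Gamma\}$ and $k=1$.
\end{itemize}
Let $\mu_U$ be the Lebesgue measure on a subset of $\D$ in case (I), and the surface measure on $\Gamma$ in case (B). We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the product and norm of $L^2(\D)$ and of $L^2(\D)^N$. After a quadrature with weights $\zeta_j>0$ in the probability space, the problem reads
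\[
\min\ \frac12\sum_{j=1}^N\zeta_j\|y_j-y_d\|^2+\frac\nu2\int u^2\,d\mu_U
\quad\text{s.t.}\quad \eta_j(\kappa_j\nabla y_j,\nabla v)=\int uv\,d\mu_U\quad\forall v\in V .
\]
The scalar factors $\eta_j>0$ are arbitrary. Throughout, $\Lambda\ge1$ and $\gamma\in(0,1)$ are fixed.

\begin{assumption}[Coefficients]\label{ass:coef}
The $\kappa_j$ are symmetric matrix fields with $\kappa_j\ge\Lambda^{-1}I$ and $\|\kappa_j\|_{C^{1,\gamma}(\overline\D)}\le\Lambda$. In case (B), the normal of $\Gamma$ is an eigenvector of $\kappa_j$ on $\Gamma$.
\end{assumption}

We eliminate the control by $\nu u=\sum_j\zeta_jp_j$, where the $p_j$ are the adjoint states, and rename $\sqrt{\zeta_j}\,y_j$ and $\sqrt{\zeta_j}\,\eta_jp_j$ as $y_j$ and $p_j$. The optimality system for $x=(y,p)$ then has the symmetric form
\begin{equation}\label{eq:K}
K(x,x')=(y,y')+a(y,p')+a(p,y')-c(p,p'),
\end{equation}
where
\[
a(p,q)=\sum_j(\kappa_j\nabla p_j,\nabla q_j),\qquad c(p,q)=\int(e\cdot p)(e\cdot q)\,d\mu,\qquad \mu=\widehat\nu^{-1}\mu_U .
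\]
Here $\widehat\nu=\nu/\sum_j\zeta_j\eta_j^{-2}$, and $e$ is the unit vector parallel to $(\sqrt{\zeta_j}/\eta_j)_j$. From now on $e$ is any unit vector, and $\mu$ is any measure of the following kind.

\begin{assumption}[Control region]\label{ass:control}
We have $\mu=r^{k-4}\mu_0+\mu_1$, where $r\in(0,1]$ and $\mu_1$ is a nonnegative measure on $\overline\D$ of mass at most $\Lambda$. In case (I), $\mu_0$ is the Lebesgue measure on a measurable set $\Sigma\subset\D$ with
\begin{equation}\label{eq:thick}
|\Sigma\cap B(x,\rho)|\ge\Lambda^{-1}\rho^d\qquad\forall x\in\Sigma,\ \rho\in(0,1].
\end{equation}
In case (B), $\mu_0$ is the surface measure on $\Sigma=\Gamma$. In both cases $\Sigma=\emptyset$, $\mu_0=0$ is allowed.
\end{assumption}

A control on $\D$, on a Lipschitz subdomain or on $\Gamma$ satisfies this assumption with one $\Lambda$ for all $\nu>0$. Indeed, we take $r^{4-k}=\widehat\nu$ and $\mu_1=0$ if $\widehat\nu\le1$, and $\mu_1=\mu$ otherwise.

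Let $\cT_\ell$, $0\le\ell\le L$, be conforming meshes obtained from a simplicial mesh $\cT_0$ by uniform Freudenthal refinement \cite{Bey}, and set $h_\ell=2^{-\ell}$. Inside each simplex of $\cT_0$, the mesh $\cT_\ell$ is part of a triangulation of $\mathbb R^d$ that is invariant under the translations of its vertex lattice. Let $x_i$ be the vertices, $\phi_i^\ell$ the hat functions, $V_\ell\subset V$ the space of linear elements, and $\Vb_\ell=V_\ell^N$. The lumped product is $(v,w)_\ell=\sum_iM_i\,v(x_i)\cdot w(x_i)$ with $M_i=\int\phi_i^\ell$. Its norm satisfies
\begin{equation}\label{eq:lump}
\|v\|\le|v|_\ell\le\sqrt{d+2}\,\|v\|,\qquad |v|_\ell-\|v\|\lesssim h_\ell\|\nabla v\|,\qquad v\in\Vb_\ell .
\end{equation}
The constants in $\lesssim$, $\simeq$ and $O(\cdot)$ depend only on $\D$, $\cT_0$, $\Lambda$, $\gamma$ and the damping parameter $\theta$ below.

To lump $c$, let $\{\psi_i^L\}$ be a nonnegative Borel partition of unity on $\overline\D$ with $\operatorname{supp}\psi_i^L\subset\operatorname{supp}\phi_i^L$. Examples are the hat functions and the indicators of the barycentric dual cells. The functions $\psi_i^{\ell-1}=\sum_n\phi_i^{\ell-1}(x_n)\psi_n^\ell$ have the same properties on the coarser levels. We set
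\[
c_\ell(p,q)=\sum_i\mu_i^\ell\,(e\cdot p)(x_i)\,(e\cdot q)(x_i),\qquad\mu_i^\ell=\int\psi_i^\ell\,d\mu .
\]
Thus the coarse weights come from the fine ones by the usual restriction. Writing $\|q\|_{c_\ell}=c_\ell(q,q)^{1/2}$, and likewise for other forms, we have by convexity
\begin{equation}\label{eq:cmono}
\|q\|_{c_\ell}\le\|q\|_{c_{\ell-1}},\qquad q\in\Vb_{\ell-1}.
\end{equation}
The discrete form $K_\ell$ on $X_\ell=\Vb_\ell\times\Vb_\ell$ is \eqref{eq:K} with $(\cdot,\cdot)_\ell$ and $c_\ell$ in place of $(\cdot,\cdot)$ and $c$.

Let $A_\ell$ and $C_\ell$ represent $a$ and $c_\ell$ in the lumped product. Let $S_\ell$ denote both the operator $A_\ell^2+C_\ell$ and its form. With $f=y+A_\ell p$,
\begin{equation}\label{eq:norm}
K_\ell(x,x)=|f|_\ell^2-\|p\|_{S_\ell}^2,\qquad\text{and we define}\qquad\|x\|_{X_\ell}^2=|f|_\ell^2+\|p\|_{S_\ell}^2 .
\end{equation}
Hence $K_\ell:X_\ell\to X_\ell'$ is an isometric isomorphism, and $\|x\|_{X_\ell}^2\simeq|y|_\ell^2+|A_\ell p|_\ell^2+\|p\|_{c_\ell}^2$.

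\section{Collective multigrid scheme}\label{sec:mg}
Let $D_\ell$ multiply the value of sample $j$ at node $i$ by $h_\ell^{-2}b^\ell_{ij}>0$. Let $\widehat K_\ell$ be the form $K_\ell$ with $a$ replaced by $(D_\ell\,\cdot,\cdot)_\ell$. A collective smoothing step for $K_\ell x=\mathbf b$ is
\[
x\leftarrow x+\theta\widehat K_\ell^{-1}(\mathbf b-K_\ell x),\qquad\theta\in(0,1].
\]
Its error propagator is $G_\ell=I-\theta\cL_\ell$, where $\cL_\ell=\widehat K_\ell^{-1}K_\ell$. The form $\widehat K_\ell$ does not couple different nodes. At each node its Schur complement $D_\ell^2+C_\ell$ is diagonal plus rank one, so a step costs $O(N)$ per node \cite{CNV}.

\begin{assumption}[Smoother]\label{ass:smoother}
There are $\lambda\ge0$ and functions $b_j$ on $\overline\D$ with Lipschitz constant at most $\lambda$ such that, on every level,
\[
\theta A_\ell\le(2-\Lambda^{-1})D_\ell,\qquad\Lambda^{-1}\le b_{ij}^\ell\le\Lambda,\qquad|b_{ij}^\ell-b_j(x_i)|\le\lambda h_\ell .
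\]
\end{assumption}

\begin{remark}[Admissible smoothers]
The first inequality is the usual damping condition for the state equations. On any mesh hierarchy one can take large enough constants $b_{ij}^\ell=b_j$, which gives the collective Richardson smoother, with $\lambda=0$. The collective Jacobi smoother of \cite{CNV} has $b_{ij}^\ell=h_\ell^2(\kappa_j\nabla\phi_i^\ell,\nabla\phi_i^\ell)/M_i$. On the standard uniform triangulations of a square or cube, it satisfies the assumption with $\lambda\lesssim\max_j\|\nabla\kappa_j\|_\infty$. Since then $A_\ell\le(d+1)D_\ell$, every $\theta<2/(d+1)$ is admissible for a suitable $\Lambda$. This includes the value $\theta=1/2$ used for $d=2$ in \cite{CNV}.
\end{remark}

A cycle on level $\ell>\ell_0$ consists of $m_\ell$ smoothing steps, a coarse correction by $n_c$ cycles on level $\ell-1$, and $m_\ell$ further smoothing steps. The transfer operators are the inclusion $X_{\ell-1}\subset X_\ell$ and its transpose. The V-cycle has $n_c=1$ and the W-cycle has $n_c=2$. Level $\ell_0$ is solved exactly; a Schur complement on the control does this at a cost linear in $N$. Define $\Pi_\ell:X_\ell\to X_{\ell-1}$ by $K_{\ell-1}(\Pi_\ell x,x')=K_\ell(x,x')$ for all $x'\in X_{\ell-1}$. The error propagator is given by
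\begin{equation}\label{eq:E}
E_{\ell_0}=0,\qquad E_\ell=G_\ell^{m_\ell}\big(I-(I-E_{\ell-1}^{n_c})\Pi_\ell\big)G_\ell^{m_\ell}.
\end{equation}

\section{Convergence analysis}\label{sec:analysis}
Assumptions \ref{ass:coef}--\ref{ass:smoother} are in force throughout this section.

\subsection{The energy of the collective smoother}
We work on one level and omit its index. In particular $|\cdot|$ and $\langle\cdot,\cdot\rangle$ denote the lumped norm and product, and $S$ and $c$ stand for $S_\ell$ and $c_\ell$. For $x=(y,p)$, write $\cL x=(z,v)$ and $\cL^2x=(z',v')$. By definition,
\begin{equation}\label{eq:L}
\begin{aligned}
z+Dv&=y+Ap=f,&\qquad Dz-Cv&=Ay-Cp,\\
z'+Dv'&=z+Av,& Dz'-Cv'&=Az-Cv .
\end{aligned}
\end{equation}
Eliminating $y$ from the first line gives $(D-A)z=(AD+C)v-Sp$. Eliminating $z'$ from the second gives $(D-A)z=(D^2+C)v'-(DA+C)v$. Therefore
\begin{equation}\label{eq:plate}
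(D^2+C)v'-Bv+Sp=0,\qquad B:=AD+DA+2C .
\end{equation}
Along the flow $\dot x=-\cL x$, of which the smoother is the Euler discretization, this is the damped plate equation $(D^2+C)\ddot p+B\dot p+(A^2+C)p=0$.

Let $\alpha$ be the midpoint of the interval $(\theta/2,\ \theta/(2-\Lambda^{-1}))$, so that $\alpha<1$. We define a seminorm $\cE$ and a measure of roughness $\cR$ by
\[
\cE(x)^2=\|p-\alpha v\|_S^2+|(D-\alpha A)v|^2+(1-\alpha)^2\|v\|_c^2,\qquad\cR(x)=|z|+\|v\|_S .
\]

\begin{lemma}[Energy identity]\label{lem:energy}
With $w=v-\alpha v'$,
\[
\cE(x-2\alpha\cL x)^2=\cE(x)^2-8\alpha\Big(\langle Aw,(D-\alpha A)w\rangle+(1-\alpha)\|w\|_c^2\Big).
\]
\end{lemma}
\begin{proof}
Set $W=(D-\alpha A)^2+(1-\alpha)^2C=D^2+C-\alpha B+\alpha^2S$ and $\bar p=p-\alpha v$, so that $\cE(x)^2=\langle S\bar p,\bar p\rangle+\langle Wv,v\rangle$. Passing from $x$ to $x-2\alpha\cL x$ replaces $\bar p$ by $\bar p-2\alpha w$ and $v$ by $v-2\alpha v'$. Hence $\cE^2$ changes by $-4\alpha\langle S(\bar p-\alpha w)+Wv',w\rangle$. By \eqref{eq:plate},
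\[
S(\bar p-\alpha w)+Wv'=Sp+(D^2+C)v'-\alpha Bv'-2\alpha Sw=(B-2\alpha S)w .
\]
Inserting the definitions of $B$ and $S$ gives the claim.
\end{proof}

\begin{proposition}[Smoothing property]\label{prop:smooth}
For all $x$,
\begin{equation}\label{eq:EX}
\cE(x)\lesssim\|x\|_X,\qquad\big|\cE(x)-\|x\|_X\big|\lesssim\cR(x).
\end{equation}
If $m\ge1$ and $m\lambda^2h^2\le1$, then
\begin{equation}\label{eq:smooth}
\cE(G^mx)\le\big(1+O(m\lambda^2h^2)\big)\cE(x),\qquad\cR(G^mx)\lesssim m^{-1/2}\|x\|_X .
\end{equation}
\end{proposition}
\begin{proof}
By the choice of $\alpha$, the eigenvalues of $D-\alpha A$ are $\simeq h^{-2}$. Thus $|Av|\lesssim|Dv|\simeq|(D-\alpha A)v|$, and
\begin{equation}\label{eq:Eequiv}
\cE(x)\simeq\|p\|_S+|Dv|+\|v\|_c .
\end{equation}
From \eqref{eq:L} we have $(D^2+C)v=(D-A)f+Sp$. Testing with $v$ gives $|Dv|+\|v\|_c\lesssim\|x\|_X$, and so $\cE(x)+|z|\lesssim\|x\|_X$. The second part of \eqref{eq:EX} follows from $(D-\alpha A)v=f-z-\alpha Av$ and the triangle inequality.

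We next bound the dissipation from below. Let $T=D^{-1/2}AD^{-1/2}$ and $AD^{-1}=T+U$. In the orthonormal nodal basis, the block of $U$ for sample $j$ has entries $T_{in}\big((b_{ij}/b_{nj})^{1/2}-1\big)$, which vanish unless $i$ and $n$ are neighbours. Hence $\|U\|\lesssim\lambda h$. Since $t+t^{-1}-2=(t-1)^2/t$, also $\|U+U^\top\|\lesssim\lambda^2h^2$. As $T\ge0$ and $1-\alpha\|T\|\gtrsim1$, Young's inequality gives, with $u=Dw$,
\[
\langle Aw,(D-\alpha A)w\rangle=\langle(T+U)u,u\rangle-\alpha|(T+U)u|^2\ge-O(\lambda^2h^2)|u|^2 .
\]
Testing \eqref{eq:plate} with $v'$ shows $|Dv'|\lesssim\cE(x)$, so $|u|\lesssim\cE(x)$. By Lemma~\ref{lem:energy}, the operator $J=I-2\alpha\cL$ satisfies $\cE(Jx)\le(1+O(\lambda^2h^2))\cE(x)$.

Now $G=(1-s)I+sJ$ with $s=\theta/(2\alpha)\in(0,1)$, which proves the first part of \eqref{eq:smooth}. With the binomial weights $\omega_i=\binom ni s^i(1-s)^{n-i}$,
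\[
2\alpha\cL G^n=\sum_{i=0}^{n+1}(\omega_i-\omega_{i-1})J^i,\qquad\sum_i|\omega_i-\omega_{i-1}|=2\max_i\omega_i\lesssim(n+1)^{-1/2}.
\]
Let $z_n,v_n,v_n'$ be the quantities associated with $G^nx$. By \eqref{eq:Eequiv}, for $n\le m$,
\[
\|v_n\|_S+|Dv_n'|\lesssim\cE(\cL G^nx)\lesssim(n+1)^{-1/2}\|x\|_X .
\]
Finally, \eqref{eq:L} gives $z_{n+1}=(1-\theta)z_n-\theta(Av_n-Dv_n')$. Summing this recurrence, with $|z_0|\lesssim\|x\|_X$, yields $|z_m|\lesssim m^{-1/2}\|x\|_X$.
\end{proof}

\begin{remark}[Arbitrary control regions]
This subsection uses only Assumption~\ref{ass:smoother}, $A>0$ and $C\ge0$. Since $\cR$ is a norm, the smoother with $\lambda=0$ converges for every control region and every $\nu$, also for discontinuous coefficients and nonconvex domains.
\end{remark}

\subsection{Regularity of the adjoint variable}
Let $-\Delta$ be the self-adjoint Laplacian with form domain $V$, and let $\HH^s$ be its Hilbert scale, with norms $\|w\|_s=\|(-\Delta)^{s/2}w\|$. Let $\cA=\operatorname{diag}(-\operatorname{div}\kappa_j\nabla)$. We use the following known facts. Case (B) reduces to case (I) by reflection across $\Gamma$, under which $\kappa_j$ remains Lipschitz.
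\begin{itemize}
\item On a convex domain, $\HH^2\subset H^2(\D)$ and $\cA:(\HH^2)^N\to L^2(\D)^N$ is an isomorphism \cite{Gri}.
\item On a convex polytope there is $\tau\in(0,\min\{\gamma,1/4\})$ such that $\HH^{2+\tau}=\HH^2\cap H^{2+\tau}(\D)$, with equivalent norms \cite{Dau}.
\item Since $\tau<1/2$, we have $\HH^\tau=H^\tau(\D)$, and, if $O_\rho$ is the intersection of $\D$ with a slab of width $\rho$ \cite[Section 1.4]{Gri},
\begin{equation}\label{eq:strip}
\|w\|_{L^2(O_\rho)}\lesssim\rho^\tau\|w\|_{H^\tau(\D)} .
\end{equation}
\end{itemize}
The entries of $\kappa_j$ and $\nabla\kappa_j$ are multipliers of $H^\tau(\D)$. Hence $\|\cA p\|_s\lesssim\|p\|_{2+s}$ for $|s|\le\tau$.

The continuous counterpart of $S_\ell$ is $S(p,q)=(\cA p,\cA q)+c(p,q)$. Write $\|\cdot\|_{\mu_0}$ for the norm of $L^2(\mu_0)$. For $|s|\le\tau$, let $Y^s$ be $(\HH^{2+s})^N$ with the norm
\[
\|p\|_{Y^s}^2=\|p\|_{2+s}^2+r^{-2s}[p]^2,\qquad[p]=r^{k/2-2}\|e\cdot p\|_{\mu_0}.
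\]
We have $2-\tau>d/2$ and $\mu_0(B(x,\rho))\lesssim\rho^{d-k}$. The Sobolev embedding on balls of radius $\rho\le1$ therefore gives
\begin{equation}\label{eq:trace}
\rho^{k/2}\|w\|_{\mu_0}+\rho^{d/2}\|w\|_{L^\infty}\lesssim\|w\|+\rho^{2-\tau}\|w\|_{2-\tau}.
\end{equation}
Bounding the $\mu_1$ term by the maximum norm, we obtain
\begin{equation}\label{eq:Sbound}
\|p\|_S\simeq\|p\|_{Y^0},\qquad|S(p,q)|\lesssim\|p\|_{Y^s}\|q\|_{Y^{-s}},\quad|s|\le\tau .
\end{equation}

Let $\Sigma_\rho=\{x\in\overline\D:\operatorname{dist}(x,\Sigma)\le\rho\}$. Let $\chi_\rho$ be a smooth cutoff equal to $1$ on $\Sigma_\rho$ and to $0$ outside $\Sigma_{2\rho}$, with $|\nabla^n\chi_\rho|\lesssim\rho^{-n}$ for $n\le3$.

\begin{lemma}[Cutoff near the control region]\label{lem:cut}
For $w\in\HH^{2+\tau}$, $\rho\in(0,1]$ and $0\le\xi\le2+\tau$,
\[
\rho^\xi\|\chi_\rho w\|_\xi\lesssim\rho^{k/2}\|w\|_{\mu_0}+\rho^{2+\tau}\|w\|_{2+\tau}.
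\]
\end{lemma}
\begin{proof}
We first show that the right-hand side bounds $\|w\|_{L^2(\Sigma_{4\rho})}$. In case (I), cover $\Sigma_{4\rho}$ with bounded overlap by balls $B$ of radius $5\rho$ centred in $\Sigma$. Each $B\cap\D$ is convex and contains a ball of radius $\simeq\rho$. So there is a quadratic polynomial $\pi$ with $\|w-\pi\|_{L^2(B\cap\D)}\lesssim\rho^{2+\tau}|w|_{H^{2+\tau}(B\cap\D)}$ \cite{DuS}. By the Remez inequality \cite{BG}, the $L^2(B)$ norm of a quadratic polynomial is bounded by a multiple of its $L^2$ norm on any subset of measure $\gtrsim|B|$. By \eqref{eq:thick}, $B\cap\Sigma$ is such a subset, and we sum over the balls. In case (B) we have $\partial_dw=0$ on $\Gamma$. Taylor's formula in $x_d$ gives $\|w\|_{L^2(\Sigma_{4\rho})}\lesssim\rho^{1/2}\|w\|_{\mu_0}+\rho^2\|\partial_d^2w\|_{L^2(\Sigma_{4\rho})}$, and we apply \eqref{eq:strip}.

Multiplication by $\chi_\rho$ preserves the boundary conditions. The product rule on balls of radius $\rho$ covering $\Sigma_{2\rho}$, with scaling, gives
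\[
\|\chi_\rho w\|+\rho^{2+\tau}\|\chi_\rho w\|_{2+\tau}\lesssim\|w\|_{L^2(\Sigma_{4\rho})}+\rho^{2+\tau}\|w\|_{2+\tau}.
\]
The intermediate values of $\xi$ follow by interpolation.
\end{proof}

Let $\Phi_\rho$ be the spectral projection of $-\Delta$ onto $[0,\rho^{-2}]$, and set
\[
\Psi_\rho p=\Phi_\rho p\quad\text{if }\rho<r,\qquad\Psi_\rho p=\Phi_\rho p-\chi_\rho\,(e\cdot\Phi_\rho p)\,e\quad\text{if }r\le\rho\le1 .
\]
In the second case $e\cdot\Psi_\rho p$ vanishes on $\Sigma_\rho$, and $\Psi_\rho$ does not depend on $r$. In the next lemma $r\in(0,1]$ is a free parameter.

\begin{lemma}[Splitting into scales]\label{lem:split}
For $\rho\in(0,1]$ and $-\tau\le t\le s\le t'\le\tau$,
\begin{gather}
\rho^{-2}\|p-\Psi_\rho p\|+\rho^{-1}\|\nabla(p-\Psi_\rho p)\|+\rho^t\|p-\Psi_\rho p\|_{Y^t}+\rho^{t'}\|\Psi_\rho p\|_{Y^{t'}}\lesssim\rho^s\|p\|_{Y^s},\label{eq:split}\\
\int_0^1\Big(\rho^{-\tau}\|p-\Psi_\rho p\|_{Y^{-\tau}}+\rho^\tau\|\Psi_\rho p\|_{Y^\tau}\Big)^2\frac{d\rho}\rho\lesssim\|p\|_{Y^0}^2 .\label{eq:square}
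\end{gather}
\end{lemma}
\begin{proof}
Set $\omega_\rho=\rho^{-\tau}\|p-\Phi_\rho p\|_{2-\tau}+\rho^\tau\|\Phi_\rho p\|_{2+\tau}+\min\{\rho/r,r/\rho\}^\tau[p]$. By the spectral theorem, $\omega_\rho\lesssim\rho^s\|p\|_{Y^s}$ and $\int_0^1\omega_\rho^2\,d\rho/\rho\lesssim\|p\|_{Y^0}^2$. For the same reason, both claims hold if $\Psi_\rho$ is replaced by $\Phi_\rho$ and the terms $[\cdot]$ are omitted on the left. It remains to bound these terms and the cutoff. By \eqref{eq:trace},
\[
[p-\Phi_\rho p]\lesssim(\rho/r)^{2-k/2}\omega_\rho .
\]
If $\rho<r$, this gives $(\rho/r)^t[p-\Psi_\rho p]+(\rho/r)^{t'}[\Psi_\rho p]\lesssim\omega_\rho+(\rho/r)^{t'}[p]$.

If $\rho\ge r$, it gives $\rho^{k/2-2}\|e\cdot\Phi_\rho p\|_{\mu_0}=(r/\rho)^{2-k/2}[\Phi_\rho p]\lesssim\omega_\rho$. Lemma~\ref{lem:cut} then yields $\rho^{\xi-2}\|\Phi_\rho p-\Psi_\rho p\|_\xi\lesssim\omega_\rho$ for $0\le\xi\le2+\tau$. Moreover $[\Psi_\rho p]=0$ and $(\rho/r)^t[p-\Psi_\rho p]=(\rho/r)^t[p]$.

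In both cases the remaining multiple of $[p]$ is at most $(\rho/r)^s[p]\le\rho^s\|p\|_{Y^s}$. For $(t,t')=(-\tau,\tau)$ it is at most $\omega_\rho$.
\end{proof}

\begin{proposition}[Regularity uniform in $\nu$]\label{prop:reg}
There is $\sigma\in(0,\tau)$, depending only on $\D$, $\Lambda$ and $\gamma$, with the following property. Let $R>0$, and let $F$ be linear with $|F(q)|\lesssim\min\{\|q\|_{Y^0},R^{-\tau}\|q\|_{Y^{-\tau}}\}$ on $Y^0$. Then the solution $p\in Y^0$ of $S(p,\cdot)=F$ satisfies $\|p\|_{Y^\sigma}\lesssim R^{-\sigma}$.
\end{proposition}
\begin{proof}
Let $Z^s$, $|s|\le\tau$, be the Hilbert interpolation scale with $Z^{\pm\tau}=Y^{\pm\tau}$. Thus $\|p\|_{Z^s}=\|\Theta^sp\|_{Z^0}$ for a positive self-adjoint operator $\Theta$ on $Z^0$. Interpolating the two terms of the norm separately gives $\|p\|_{Y^s}\lesssim\|p\|_{Z^s}$. Conversely, the norm of $Z^0=(Y^{-\tau},Y^\tau)_{1/2,2}$ is given by the $K$-functional. Its values at $\rho^{2\tau}\le1$ are controlled by \eqref{eq:square}, and its values at larger arguments by $\|p\|_{Y^{-\tau}}\lesssim\|p\|_{Y^0}$. Hence $\|p\|_{Z^0}\simeq\|p\|_{Y^0}$.

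We now apply \v{S}ne\u{\i}berg's argument. Let $T$ represent $S$ on the complexification of $Z^0$. By \eqref{eq:Sbound}, $T$ is uniformly coercive and $\Theta^{\pm\tau}T\Theta^{\mp\tau}$ are uniformly bounded. By the three lines theorem, $\Theta^zT\Theta^{-z}$ is holomorphic and uniformly bounded for $|\operatorname{Re}z|<\tau$. Cauchy's estimate gives $\|\Theta^\sigma T\Theta^{-\sigma}-T\|\lesssim\sigma$ for $\sigma\le\tau/2$. So for a fixed small $\sigma$, the map $S:Z^\sigma\to(Z^{-\sigma})'$ has a uniformly bounded inverse. Finally,
\[
\|F\|_{(Z^{-\sigma})'}\le\|F\|_{(Z^0)'}^{1-\sigma/\tau}\|F\|_{(Z^{-\tau})'}^{\sigma/\tau}\lesssim R^{-\sigma},
\]
and the solution in $Z^\sigma\subset Y^\sigma$ equals $p$ by uniqueness.
\end{proof}

\subsection{Comparison of discrete and continuous energies}
Fix a level, write $h=h_\ell$, and let $I_\ell$ be the nodal interpolation. Define $Qf\in\Vb_\ell$ by $(Qf,v)_\ell=(f,v)$ for all $v\in\Vb_\ell$. This standard quasi-interpolation is symmetric in $L^2$, and it satisfies $|Qf|_\ell\le\|f\|$ and $\|f-Qf\|\lesssim h^s\|f\|_s$ for $0\le s\le1$.

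For $q\in\Vb_\ell$, define $\widehat q\in(\HH^2)^N$ by requiring that $\cA\widehat q\in\Vb_\ell$ and $(\cA\widehat q,v)=a(q,v)$ for all $v\in\Vb_\ell$. Then $Q\cA\widehat q=A_\ell q$, and $q$ is the Ritz projection of $\widehat q$. The usual error estimates give
\begin{equation}\label{eq:lift}
\|\widehat q\|_2+h^{-1}\|\nabla(\widehat q-q)\|+h^{-2}\|\widehat q-q\|+h^{-2}\|I_\ell\widehat q-q\|\lesssim|A_\ell q|_\ell .
\end{equation}
Using this on level $\ell-1$ in $a(q,v)=(\cA\widehat q,v)+a(q-\widehat q,v)$, with an inverse inequality for $v\in\Vb_\ell$, we get
\begin{equation}\label{eq:prol}
|A_\ell q|_\ell\lesssim|A_{\ell-1}q|_{\ell-1},\qquad q\in\Vb_{\ell-1}.
\end{equation}
The next lemma is a form of the classical supercloseness on uniform meshes \cite{OR}.

\begin{lemma}[Consistency]\label{lem:cons}
For $p\in(\HH^{2+\tau})^N$ we have $|A_\ell I_\ell p|_\ell\le\|\cA p\|+O(h^\tau)\|p\|_{2+\tau}$.
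\end{lemma}
\begin{proof}
We have $(A_\ell I_\ell p-Q\cA p,v)_\ell=a(I_\ell p-p,v)$. So it suffices to prove, for one component $w=p_j$, that the numbers $\epsilon_i=h^{-d/2}(\kappa_j\nabla(w-I_\ell w),\nabla\phi_i)$ satisfy $\sum_i\epsilon_i^2\lesssim h^{2\tau}\|w\|_{2+\tau}^2$. With $\Omega_i=\operatorname{supp}\phi_i$, we always have $|\epsilon_i|\lesssim|w|_{H^2(\Omega_i)}$. By \eqref{eq:strip}, this is enough for the nodes on the faces of $\cT_0$.

At any other node, replacing $\kappa_j$ by $\kappa_j(x_i)$ changes $\epsilon_i$ by $O(h)|w|_{H^2(\Omega_i)}$. The resulting functional vanishes on every quadratic polynomial $\pi$. Indeed, on the infinite lattice triangulation $\pi-I_\ell\pi$ is periodic, because translates of $\pi$ differ by affine functions. Folding the integral onto one period cell replaces $\nabla\phi_i$ by the sum of its translates, which is $\nabla1=0$. Subtracting a suitable $\pi$ from $w$ gives $|\epsilon_i|\lesssim h^\tau|w|_{H^{2+\tau}(\Omega_i)}+h|w|_{H^2(\Omega_i)}$, and we sum over $i$.
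\end{proof}

\begin{lemma}[Transfer in both directions]\label{lem:transfer}
Let $\delta>0$ be smaller than a suitable constant, let $h\le\delta^2$, and set $\rho=h/\delta$.
\begin{itemize}
\item[(i)] For $p\in Y^0$, the function $q=I_\ell\Psi_\rho p$ satisfies
\[
\|q\|_{S_\ell}\le\|\Psi_\rho p\|_S+O(\delta^\tau)\|p\|_S,\qquad\|p-q\|+\rho\|\nabla(p-q)\|\lesssim\rho^2\|p\|_S .
\]
\item[(ii)] For $q\in\Vb_\ell$ with $\|q\|_{S_\ell}=1$ there is $\widetilde q\in Y^0$ such that
\[
\|\widetilde q\|_c\le\|q\|_{c_\ell}+O(\delta^{1/2}),\qquad\|\widetilde q-\widehat q\|_\xi\lesssim\rho^{2-\xi}\quad(0\le\xi\le2).
\]
\end{itemize}
\end{lemma}
\begin{proof}
For $w\in\HH^2$ and $n=0,1$, let $\|w\|_{\mu_n,\ell}^2=\sum_iw(x_i)^2\int\psi_i^\ell\,d\mu_n$. By the triangle inequality,
\[
\big|\|w\|_{\mu_n,\ell}-\|w\|_{\mu_n}\big|^2\le\int\sum_i\psi_i^\ell(x)\,|w(x_i)-w(x)|^2\,d\mu_n(x).
\]
For $n=1$, the embedding $H^2\subset C^{1/2}$ gives
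\begin{equation}\label{eq:q1}
\big|\|w\|_{\mu_1,\ell}-\|w\|_{\mu_1}\big|\lesssim h^{1/2}\|w\|_2 .
\end{equation}
For $n=0$, only elements that meet $\Sigma$ contribute, and they lie in $\Sigma_\rho$. The Sobolev embedding on each of them bounds the difference of norms by a multiple of $h^{-k/2}(h\|\nabla w\|_{L^2(\Sigma_\rho)}+h^2\|w\|_2)$. We apply \eqref{eq:split} to $p=we$ with $s=0$ and with $r$ replaced by $\rho$. Since $w=e\cdot(p-\Psi_\rho p)$ on $\Sigma_\rho$, this gives $\|\nabla w\|_{L^2(\Sigma_\rho)}\lesssim\rho\|w\|_2+\rho^{k/2-1}\|w\|_{\mu_0}$. Hence
\begin{equation}\label{eq:q0}
\big|\|w\|_{\mu_0,\ell}-\|w\|_{\mu_0}\big|\lesssim\delta^{1/2}\big(\rho^{2-k/2}\|w\|_2+\|w\|_{\mu_0}\big).
\end{equation}

(i) By \eqref{eq:split}, $\|\Psi_\rho p\|_{Y^0}+\rho^\tau\|\Psi_\rho p\|_{2+\tau}\lesssim\|p\|_S$. We compare the three parts of $\|q\|_{S_\ell}$ with those of $\|\Psi_\rho p\|_S$. For the stiffness part we use Lemma~\ref{lem:cons}, and for the $\mu_1$ part \eqref{eq:q1}. The $\mu_0$ part vanishes if $\rho\ge r$. If $\rho<r$, we multiply \eqref{eq:q0} by $r^{k/2-2}$. This proves the first estimate. The second follows from \eqref{eq:split} and the interpolation error estimate.

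(ii) Let $w=e\cdot\widehat q$. By \eqref{eq:lift}, the nodal values of $w-e\cdot q$ are $O(h^{1/2})$, and their $(\mu_0,\ell)$-norm is $O(h^{2-k/2})$. Absorbing the last term of \eqref{eq:q0}, we find
\[
\|w\|_{\mu_0}\le\big(1+O(\delta^{1/2})\big)\|e\cdot q\|_{\mu_0,\ell}+O(\delta^{1/2})\rho^{2-k/2},\qquad\|w\|_{\mu_1}\le\|e\cdot q\|_{\mu_1,\ell}+O(h^{1/2}).
\]
Here $\|e\cdot q\|_{\mu_0,\ell}\le r^{2-k/2}$. If $\rho<r$, we can therefore take $\widetilde q=\widehat q$. If $\rho\ge r$, then $\|w\|_{\mu_0}\lesssim\rho^{2-k/2}$, and we take $\widetilde q=\Psi_\rho\widehat q$, so that $[\widetilde q]=0$. Estimate \eqref{eq:split}, with $r$ replaced by $\rho$, gives the bounds on $\widetilde q-\widehat q$. By \eqref{eq:trace}, $\|e\cdot(\widetilde q-\widehat q)\|_{L^\infty}\lesssim\rho^{1/2}\le\delta^{1/2}$, which controls the $\mu_1$ part.
\end{proof}

For a functional $F$ on $V^N$, let $\|F\|_{S'}$ and $\|F\|_{S_\ell'}$ be its dual norms on $(Y^0,\|\cdot\|_S)$ and $(\Vb_\ell,\|\cdot\|_{S_\ell})$.

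\begin{proposition}[Energy of smooth data]\label{prop:approx}
Let $F(q)=a(f,q)-(g,q)$ with $f\in V^N$ and $g\in L^2(\D)^N$. Suppose that $h\|\nabla f\|\lesssim\varepsilon$ and $h^2\|g\|\lesssim\varepsilon^2$, with $\varepsilon$ smaller than a suitable constant, and that $\min\{\|F\|_{S'},\|F\|_{S_\ell'}\}\lesssim1$. Then
\[
\big|\|F\|_{S_\ell'}-\|F\|_{S'}\big|\lesssim\varepsilon^{\sigma/4}.
\]
\end{proposition}
\begin{proof}
Let $\delta=\varepsilon^{1/4}$. If $h>\delta^2$, then $\|\nabla f\|+\|g\|\lesssim\delta^2$, and both dual norms are $O(\delta^2)$ by the Poincar\'e inequality. Otherwise set $R=h/\delta^2\le1$ and $\rho=h/\delta=\delta R$. Then
\begin{equation}\label{eq:F}
|F(q)|\lesssim R^{-1}\|\nabla q\|+R^{-2}\|q\|,\qquad q\in V^N .
\end{equation}
By Lemma~\ref{lem:transfer}(i) and \eqref{eq:F}, $\|F\|_{S'}\lesssim\|F\|_{S_\ell'}+\delta$. So in either case $P:=\|F\|_{S'}\lesssim1$. Writing $F(q)=F(\Psi_Rq)+F(q-\Psi_Rq)$ and using \eqref{eq:split} with $s=-\tau$ and $t'=0$, we get $|F(q)|\lesssim R^{-\tau}\|q\|_{Y^{-\tau}}$. By Proposition~\ref{prop:reg}, the solution of $S(p,\cdot)=F$ satisfies $\|p\|_S=P$ and $\|p\|_{Y^\sigma}\lesssim R^{-\sigma}$.

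For the lower bound on $\|F\|_{S_\ell'}$, let $q=I_\ell\Psi_\rho p$. By \eqref{eq:split}, $\|p-\Psi_\rho p\|_S\lesssim(\rho/R)^\sigma=\delta^\sigma$. Lemma~\ref{lem:transfer}(i) and \eqref{eq:F} give
\[
P^2=F(q)+F(p-q)\le\|F\|_{S_\ell'}\big(P+O(\delta^\sigma)\big)+O(\delta)P .
\]
Since $P^2/(P+t)\ge P-t$ for $t>0$, it follows that $P\le\|F\|_{S_\ell'}+O(\delta^\sigma)$.

For the upper bound, let $q\in\Vb_\ell$ with $\|q\|_{S_\ell}=1$, and take $\widetilde q$ from Lemma~\ref{lem:transfer}(ii). By \eqref{eq:F} and \eqref{eq:lift}, $F(q)=S(p,\widetilde q)+O(\delta)$. As $Q$ is symmetric and $Q\cA\widehat q=A_\ell q$,
\[
S(p,\widetilde q)=(\cA p,A_\ell q)+c(p,\widetilde q)+(\cA p-Q\cA p,\cA\widehat q)+(\cA p,\cA(\widetilde q-\widehat q)).
\]
The last two terms are bounded by a multiple of $\|\cA p\|_\sigma(h^\sigma+\|\widetilde q-\widehat q\|_{2-\sigma})\lesssim\delta^\sigma$. The first two are at most
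\[
\|\cA p\|\,|A_\ell q|_\ell+\|p\|_c\|q\|_{c_\ell}+O(\delta^{1/2})\le P+O(\delta^{1/2}).
\]
Hence $\|F\|_{S_\ell'}\le P+O(\delta^\sigma)$.
\end{proof}

\subsection{Convergence of the cycles}
From now on $\beta=\sigma/16$.

\begin{lemma}[Two consecutive levels]\label{lem:two}
Let $m$ be larger than a suitable constant, and let $m\lambda^2h_\ell^2\le1$. For $x\in X_\ell$, set $\bar x=G_\ell^mx$ and $x^c=\Pi_\ell\bar x$. Then
\begin{align}
\big|K_\ell(\bar x,\bar x)-K_{\ell-1}(x^c,x^c)\big|&\lesssim m^{-\beta}\|x\|_{X_\ell}^2,\label{eq:two1}\\
\max\{\|x^c\|_{X_{\ell-1}},\cE_{\ell-1}(x^c)\}&\le\big(1+O(m\lambda^2h_\ell^2)\big)\cE_\ell(x)+O(m^{-\beta})\|x\|_{X_\ell}.\label{eq:two2}
\end{align}
\end{lemma}
\begin{proof}
Let $\|x\|_{X_\ell}=1$, $h=h_\ell$ and $\varepsilon=m^{-1/4}$, so that $\lambda h\le\varepsilon^2$. We use twice the following elementary fact. If every free nodal value of $\bar w\in\Vb_{\ell-1}$ is a convex combination of values of $w\in\Vb_\ell$ on the patch of that node, then
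\begin{equation}\label{eq:avg}
\|\bar w-w\|+h\|\nabla\bar w\|\lesssim h\|\nabla w\| .
\end{equation}

\emph{The residual is smooth.} Write $\bar x=(y,p)$, $\cL_\ell\bar x=(z,v)$ and $f=y+A_\ell p=z+D_\ell v$. Proposition~\ref{prop:smooth} gives
\[
\|\bar x\|_{X_\ell}\lesssim1,\qquad\|v\|\lesssim h^2,\qquad|z|_\ell+\|v\|_{S_\ell}\lesssim\varepsilon^2 .
\]
Thus $\|\nabla v\|^2\lesssim|A_\ell v|_\ell|v|_\ell\lesssim\varepsilon^2h^2$. By Assumption~\ref{ass:smoother}, $\|\nabla D_\ell v\|\lesssim h^{-2}(\|\nabla v\|+\lambda\|v\|)$. With an inverse inequality for $z$, we get $h\|\nabla f\|\lesssim\varepsilon$. Define $g\in\Vb_\ell$ by $(g,q)=(D_\ell z,q)_\ell$ for all $q\in\Vb_\ell$, so that $h^2\|g\|\lesssim\varepsilon^2$. By \eqref{eq:L},
\begin{equation}\label{eq:res}
K_\ell(\bar x,(w,q))=(f,w)_\ell+(g,q)-c_\ell(v,q),\qquad(w,q)\in X_\ell .
\end{equation}
With $F(q)=a(f,q)-(g,q)$, this implies $S_\ell(p,q)=F(q)+c_\ell(v,q)$. Therefore $\|p\|_{S_\ell}=\|F\|_{S_\ell'}+O(\varepsilon^2)$.

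\emph{The coarse solution.} Write $x^c=(y^c,p^c)$ and $f^c=y^c+A_{\ell-1}p^c$. By \eqref{eq:res}, for $w,q\in\Vb_{\ell-1}$,
\[
(f^c,w)_{\ell-1}=(f,w)_\ell,\qquad S_{\ell-1}(p^c,q)=F(q)+a(f^c-f,q)+c_\ell(v,q).
\]
The first equation shows that the nodal values of $f^c$ are convex combinations of those of $f$. By \eqref{eq:avg} and \eqref{eq:lump}, $\|f^c-f\|\lesssim\varepsilon$ and $|f^c|_{\ell-1}=|f|_\ell+O(\varepsilon)$. The second equation, with \eqref{eq:prol} and \eqref{eq:cmono}, gives $\|p^c\|_{S_{\ell-1}}=\|F\|_{S_{\ell-1}'}+O(\varepsilon)$.

We apply Proposition~\ref{prop:approx} first on level $\ell$ and then on level $\ell-1$. It yields $\|p^c\|_{S_{\ell-1}}=\|p\|_{S_\ell}+O(m^{-\beta})$. By \eqref{eq:norm}, this proves \eqref{eq:two1} and
\begin{equation}\label{eq:normc}
\|x^c\|_{X_{\ell-1}}=\|\bar x\|_{X_\ell}+O(m^{-\beta})=\cE_\ell(\bar x)+O(m^{-\beta}).
\end{equation}

\emph{The coarse solution is smooth.} In view of \eqref{eq:normc} and Proposition~\ref{prop:smooth}, estimate \eqref{eq:two2} follows once we show $\cR_{\ell-1}(x^c)\lesssim\varepsilon$. Define $\bar v\in\Vb_{\ell-1}$ at the free nodes by
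\[
\bar v(x_i)=\frac1{\mu_i^{\ell-1}}\sum_n\phi_i^{\ell-1}(x_n)\,\mu_n^\ell\,v(x_n),
\]
and by $\bar v(x_i)=v(x_i)$ if $\mu_i^{\ell-1}=0$. Jensen's inequality gives $\|\bar v\|_{c_{\ell-1}}\le\|v\|_{c_\ell}$. With \eqref{eq:avg} and an inverse inequality, $\|\bar v\|_{S_{\ell-1}}\lesssim\varepsilon$. By Assumption~\ref{ass:smoother},
\[
\|4D_{\ell-1}\bar v-D_\ell v\|\lesssim h^{-2}\big(\|\bar v-v\|+\lambda h\|v\|\big)\lesssim\varepsilon,
\]
so $f^0:=f^c-4D_{\ell-1}\bar v$ has norm $O(\varepsilon)$. Write $\cL_{\ell-1}x^c=(z^c,4\bar v+u)$. By \eqref{eq:L} and \eqref{eq:res}, $z^c+D_{\ell-1}u=f^0$ and
\[
(D_{\ell-1}z^c,q)_{\ell-1}-c_{\ell-1}(u,q)=(g,q)-c_\ell(v,q)+4c_{\ell-1}(\bar v,q),\qquad q\in\Vb_{\ell-1}.
\]
Taking $q=u$, eliminating $z^c$ and using \eqref{eq:cmono}, we obtain $|D_{\ell-1}u|_{\ell-1}+\|u\|_{c_{\ell-1}}\lesssim\varepsilon$. Hence $|z^c|_{\ell-1}+\|4\bar v+u\|_{S_{\ell-1}}\lesssim\varepsilon$.
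\end{proof}

\begin{theorem}[Robust convergence of collective multigrid]\label{thm:main}
Let Assumptions \ref{ass:coef}--\ref{ass:smoother} hold. There are $C_*$, $m_*$ and $\beta>0$, depending only on $\D$, $\cT_0$, $\Lambda$, $\gamma$ and $\theta$, such that the following holds.
\begin{itemize}
\item[(W)] The W-cycle with $m_\ell=m\ge m_*$ and $m\lambda^2h_{\ell_0}^2\le1$ satisfies
\[
\|E_L\|_{X_L}\le C_*\,m^{-\beta}.
\]
\item[(V)] The V-cycle with $m_\ell\ge m_*$, $\sum_\ell m_\ell^{-\beta}\le1$ and $\sum_\ell m_\ell\lambda^2h_\ell^2\le1$ satisfies
\[
\|E_L\|_{X_L}\le C_*\sum_\ell m_\ell^{-\beta},
\]
where the sums run over $\ell_0<\ell\le L$.
\end{itemize}
In particular, the constants do not depend on $L$, $N$, $\nu$, the weights $\zeta_j$ or the factors $\eta_j$. They depend on the control region only through $\Lambda$.
\end{theorem}
\begin{proof}
The operator $G_\ell$ is symmetric with respect to $K_\ell$, and by induction so is $E_\ell$. Since $K_\ell$ is an isometry, $\|E_\ell\|_{X_\ell}$ is the supremum of $|K_\ell(E_\ell x,x)|$ over the unit sphere. In the notation of Lemma~\ref{lem:two}, \eqref{eq:E} gives
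\begin{equation}\label{eq:rec}
K_\ell(E_\ell x,x)=K_\ell(\bar x,\bar x)-K_{\ell-1}(x^c,x^c)+K_{\ell-1}(E_{\ell-1}^{n_c}x^c,x^c).
\end{equation}
For the W-cycle, Lemma~\ref{lem:two} and \eqref{eq:EX} yield $\|E_\ell\|\le C_1m^{-\beta}+C_1\|E_{\ell-1}\|^2$ with a uniform constant $C_1$. If $4C_1^2m^{-\beta}\le1$, induction gives $\|E_\ell\|\le2C_1m^{-\beta}$.

For the V-cycle, let $x_L=x$ and $x_{\ell-1}=\Pi_\ell G_\ell^{m_\ell}x_\ell$, and set $n_\ell=\max\{\|x_\ell\|_{X_\ell},\cE_\ell(x_\ell)\}$. By \eqref{eq:two2},
\[
n_{\ell-1}\le\big(1+O(m_\ell\lambda^2h_\ell^2+m_\ell^{-\beta})\big)n_\ell .
\]
The product of these factors is bounded, so $n_\ell\lesssim\|x\|_{X_L}$ for all $\ell$. Iterating \eqref{eq:rec} and using \eqref{eq:two1}, we obtain $|K_L(E_Lx,x)|\lesssim\sum_\ell m_\ell^{-\beta}\|x\|_{X_L}^2$.
\end{proof}

\begin{remark}[Complexity]
Let $N_h=\dim V_L$. A W-cycle costs $O(mNN_h)$ operations. So does the variable V-cycle with $m_\ell=m(1+L-\ell)^{\lceil2/\beta\rceil}$, for which $\sum_\ell m_\ell^{-\beta}\le2m^{-\beta}$. The conditions involving $\lambda$ are void for the Richardson smoother. For the Jacobi smoother they ask for a sufficiently fine coarsest mesh: of fixed size for the W-cycle, and of size polylogarithmic in $N_h$ for this V-cycle.
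\end{remark}

\section{Box constraints and consistent mass matrices}\label{sec:appl}
With box constraints and an $L^1$ penalty, each semismooth Newton step solves an optimality system in which the control correction is coupled to the adjoint only at the inactive nodes \cite[Section 4]{CNV}. Let $\Omega$ be the union of the barycentric dual cells of these nodes, and let the $\psi_i^L$ be the indicators of the dual cells. Since the cell of node $i$ has measure $M_i$, the lumped Newton matrix is $K_L$ with $d\mu=\widehat\nu^{-1}\mathbf 1_\Omega\,dx$. This gives the following consequence.

\begin{corollary}[Semismooth Newton systems]
In case (I), suppose that $\Omega$ is the disjoint union of a set $\Sigma$ satisfying \eqref{eq:thick} and an arbitrary measurable set $\Sigma'$ with $|\Sigma'|\le\Lambda\widehat\nu$. Either set may be empty. Then Theorem~\ref{thm:main} applies to the lumped Newton system, uniformly over all such inactive sets.
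\end{corollary}

The part $\Sigma'$ accounts for the thin transition layers of nearly bang-bang controls. The corollary is a statement about the linear systems. We do not prove that the Newton iterates always produce inactive sets of this form.

We finally return to the Galerkin system, that is, the form $K$ of \eqref{eq:K} on $X_L$. This is the system solved in \cite[Tables 2 and 3]{CNV}.

\begin{corollary}[Consistent mass matrices]\label{cor:consistent}
In addition to Assumptions \ref{ass:coef}--\ref{ass:smoother}, let $\mu=\widehat\nu^{-1}\mu_U$, where the control region is $\Gamma$ or a union of elements of $\cT_L$, and let $\psi_i^L=\phi_i^L$. Let $B_L=(I-E_L)K_L^{-1}$ be one cycle with zero initial guess. If the bound of Theorem~\ref{thm:main} is below a suitable absolute constant, the iteration $x^{n+1}=x^n+B_L(\mathbf b-Kx^n)$ converges to the solution $x$ of $Kx=\mathbf b$, and
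\[
\|x^n-x\|_{X_L}\lesssim0.9^n\,\|x^0-x\|_{X_L}.
\]
\end{corollary}
\begin{proof}
The error propagator is $\mathcal N+E_L(I-\mathcal N)$ with $\mathcal N=I-K_L^{-1}K$. For any $x=(y,p)$, let $|x|_*^2=|y|_L^2+\|p\|_{c_L}^2\le2\|x\|_{X_L}^2$. The first pair of inequalities in \eqref{eq:lump} holds on each element and each face, hence also for $c$ and $c_L$. Therefore
\[
|K_L(\mathcal Nx,x')|=|(K_L-K)(x,x')|\le\tfrac{d+1}{d+2}\,|x|_*|x'|_*\le\tfrac45|x|_*|x'|_* .
\]
This gives $\|\mathcal Nx\|_{X_L}\le\sqrt2\,|x|_*$. If $\mathcal Nx=(w,q)$, the choice $x'=(w,-q)$ makes the left-hand side equal to $|\mathcal Nx|_*^2$, so $|\mathcal Nx|_*\le\frac45|x|_*$. Thus $\mathcal N$ has norm at most $0.88$ with respect to $|x|_*+\frac1{20}\|x\|_{X_L}$. This norm is equivalent to $\|\cdot\|_{X_L}$ with absolute constants, and the term $E_L(I-\mathcal N)$ adds $O(\|E_L\|_{X_L})$.
\end{proof}

\section{Conclusion}\label{sec:concl}
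We have proved that collective multigrid reduces the error in \eqref{eq:intro} by a factor $\epsilon$ in $O(NN_h\log(1/\epsilon))$ operations, uniformly in the regularization parameter, for local and boundary controls and for anisotropic random coefficients. The robustness of the smoother comes from an energy identity that holds for every control region.

Some cases remain open. The coarse correction analysis uses convexity, a bound $\Lambda$ common to all samples up to scalar factors, and Assumption~\ref{ass:control}. The threshold $m_*$ is not explicit. The V-cycle with a fixed number of smoothing steps on arbitrarily many levels is not covered, nor is the variant that uses consistent mass matrices inside the cycle.

\end{document}
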